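# On the Size of Complete Descriptions of 0/1 Knapsack Polytopes with Unit and Heavy Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a 0/1 knapsack with $t$ items of weight one and $n$ heavier items, no $k+1$ of which fit together. We show that, for every fixed $k$, the worst-case size of a smallest linear extended formulation of its polytope is

$$\Big(t+n^{\lceil k/2\rceil}+\sqrt{t\,n^k}\Big)^{1\pm o(1)}.$$

For $t=0$ this says, unconditionally, that linear formulations cannot improve on the meet-in-the-middle exponent.

Weismantel studied the knapsack polytopes of capacity $b$ whose weights equal one or lie in a single class $(\frac b{u+1},\frac bu]$. He asked whether complete descriptions for two classes can be combined. We determine the worst-case exponent of the formulation size, in the number of items, for every fixed class and every fixed pair of classes. For one class it is 1 if $u\le2$ and 2 otherwise. For two classes $u<v$ it is $\frac12\big(1+\lceil\frac{u(v+1)}{u+1}\rceil\big)$, except that it is 2 for the pair $(1,3)$. Thus two polytopes with descriptions of quadratic size can combine to one that requires an arbitrarily high power.

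**Keywords:** complete description, extended formulation, knapsack polytope, meet in the middle, rectangle covering

## 1 Introduction and Notation

Complete linear descriptions of the 0/1 knapsack polytope are known only under strong assumptions on the weights (see the survey [H20]). One line of such results is due to Weismantel [W97]. For a capacity $b$ he considered the polytopes $P^u$ in which every weight equals one or lies in the class $B^u=(\frac b{u+1},\frac bu]$, and he gave inequality descriptions for $u=1$ and $u=2$. The preprint version of his paper closes with a question. Let $P^{u,v}$ be the polytope in which weights from both $B^u$ and $B^v$ occur, besides the unit weights. Can a complete description of $P^{u,v}$ be obtained from descriptions of $P^u$ and $P^v$?

Already $P^1$ can have exponentially many facets, so it is natural to allow additional variables. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It is polynomial for knapsacks with a fixed number of distinct weights [KLW08]. For general knapsacks, superpolynomial lower bounds were proved in [PV13] and [AT15] and improved through [GJW18]. Pelleriti and Pokutta [PP26] recently obtained a bound that is exponential in the number of items. These bounds leave the constant in the exponent open. For $P^u$ and $P^{u,v}$, where enumeration gives polynomial formulations, the exponent is the whole question.

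In this paper we determine it. Call an item *heavy* if its weight exceeds one. Fix $k$, and suppose there are $t$ unit items and $n$ heavy items, at most $k$ of which fit together. We prove that the worst-case extension complexity is $M^{1\pm o(1)}$, where

$$M=t+n^{\lceil k/2\rceil}+\sqrt{t\,n^k}.\tag{1}$$

The second term is the cost of the meet-in-the-middle method [HS74]. For the $k$-SUM problem this exponent is optimal among $k$-linear decision trees [E99]. It was conjectured to be optimal for all algorithms, but on integer inputs that conjecture has been refuted for $k=3$ [AV26] and for every odd $k\ge3$ [CIMY26]. By (1), no such saving is possible for linear descriptions.

The third term shows that $n$ interchangeable unit items add one half to the exponent when $k$ is even. It leads to the following worst-case exponents in the total number of items.

| Polytope | $P^1,\ P^2$ | $P^u,\ u\ge3$ | $P^{1,2}$ | $P^{1,3}$ | any other $P^{u,v},\ u<v$ |
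|---|---|---|---|---|---|
| Exponent | $1$ | $2$ | $3/2$ | $2$ | $\frac12\big(1+\lceil\frac{u(v+1)}{u+1}\rceil\big)$ |

The two cases treated in [W97] are therefore exactly those of almost linear size. Moreover, $P^{u,u+1}$ has exponent $1+u/2$, while its two parts have exponent at most 2. This answers Weismantel's question as far as size is concerned: no rule can combine the two descriptions with a polynomial blow-up whose degree is independent of the classes.

Our proofs use several earlier ideas. The upper bound uses sorting networks as in [G15] and the Monge property [H63]. It also reuses one factorization on many distant patches and pays for the unwanted copies out of the slack there, an idea of Shitov [S14] and of Kwan, Sauermann and Zhao [KSZ22]. The lower bound encodes equations in the digits of the weights, as in [PV13]. Composing a small gadget with inner products and passing to well spread subsets comes from lifting theorems such as [GLMWZ16]. The way we collect large Fourier coefficients is in the spirit of Chang's lemma [C02].

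Section 2 constructs the formulations, with one technical proof deferred to the Appendix. Section 3 introduces a family of valid inequalities that no substantially smaller formulation can imply. Section 4 derives (1) and the table.

### Notation

Let $N$ be the set of items, with integer weights $1\le W(i)\le b$. The knapsack polytope $P$ is the convex hull of the 0/1 vectors with $\sum_i W(i)x_i\le b$. Its face on which equality holds is $P^=$. The variables of the unit items are also written $z_1,\dots,z_t$, and we put $z_0:=1$. A set $S$ of heavy items has *rest capacity* $\delta(S):=b-W(S)$ and is *feasible* if $\delta(S)\ge0$. We write $[L]:=\{0,\dots,L-1\}$, $a^+:=\max\{a,0\}$ and $c(S):=\sum_{i\in S}c_i$.

A set of functions is *generated* by a family of nonnegative functions if it lies in their conic hull. We use two consequences of Yannakakis' theorem [Y91], valid for every polytope $P$ of positive dimension.

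**(Y1)** If the slacks of the facets, viewed as functions on the vertices, are generated by $g$ functions, then $\operatorname{xc}(P)\le g$.

**(Y2)** Take any matrix of slacks of valid inequalities (rows) at vertices (columns). Its positive entries can be covered by $\operatorname{xc}(P)$ *rectangles*, that is, submatrices with only positive entries.

We also use that $\operatorname{xc}(P)\ge\dim P$ and that passing to a face does not increase $\operatorname{xc}$.

## 2 A Complete Description in an Extended Space

By (Y1), constructing a formulation amounts to finding generators. If a domain is covered by several sets, it suffices to find generators on each of them: assign every point to one of the sets, and let the generators of that set vanish at points not assigned to it. We begin with an example that is needed later.

**Example 2.1.** Let $\mathcal A$ and $\mathcal B$ be disjoint sets with $\nu\ge2$ elements in total, each element carrying a real key. Consider the nonnegative functions of the form $a(A)+h(B)$ on the pairs $(A,B)\in\mathcal A\times\mathcal B$ in which $A$ has the strictly larger key.

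Write the ranks of the keys in binary, and group the pairs by the longest common prefix of their two ranks. Every group is a product set, and every element occurs in $O(\log\nu)$ groups. On a product set, a nonnegative function $a(A)+h(B)$ is the sum of a nonnegative function of $A$ and a nonnegative function of $B$. Hence $O(\nu\log\nu)$ generators suffice.

We now separate the unit items from the heavy ones. A *heavy slack* is a nonnegative function on the feasible sets of heavy items that has the form

$$f(S)=c_0-c(S)+F(\delta(S)),$$

where $F$ is convex on the nonnegative integers and constant from $t$ on.

**Proposition 2.2.** If the heavy slacks are generated by $g$ functions, then $\operatorname{xc}(P)\le g+O(|N|\log^2(|N|+1))$.

**Proof.** The facets $x_i\ge0$ need $|N|$ generators. Every other facet has the form $c^Tx\le c_0$ with $c\ge0$. Let $c'_1\ge\dots\ge c'_t$ be the sorted coefficients of the unit items, and put $F(\delta):=-\sum_{j\le\min\{\delta,t\}}c'_j$. At the vertex with heavy set $S$ and unit set $T$, the slack equals

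$$\Big(c_0-c(S)+F(\delta(S))\Big)+\sum_{|T|<j\le\min\{\delta(S),t\}}c'_j+\Big(\sum_{j\le|T|}c'_j-c(T)\Big).$$

The first term is a heavy slack. The second is generated by the $t$ indicators of the conditions $|T|<j\le\delta(S)$.

For the third term take a sorting network with $O(t\log^2(t+1))$ comparators [B68]. Apply it separately to the coefficients of the unit items and to the incidence vector $z$ of $T$. A comparator on positions $i,j$ increases the inner product of the two current vectors by

$$(c_i-c_j)^+(z_j-z_i)^++(c_j-c_i)^+(z_i-z_j)^+.$$

These increments add up to the third term. So two generators per comparator suffice. ∎

The next statement is a polyhedral counterpart of fast searching in Monge matrices [AKMSW87].

**Proposition 2.3.** For every $\varepsilon>0$, the nonnegative functions on $[L]\times[L]$ of the form $a(i)+h(j)+F(i-j)$, with $F$ convex, are generated by $O(L^{1+\varepsilon})$ functions.

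**Proof.** See the Appendix. ∎

**Proposition 2.4.** Fix $k\ge1$ and $\varepsilon>0$, and consider a knapsack with $n\ge1$ heavy items and $t$ unit items. On the feasible sets with $|S|\le k$, the heavy slacks are generated by $O(M^{1+\varepsilon})$ functions, where $M$ is given by (1).

**Proof.** Split the heavy items at random into a left and a right part. A given set with $|S|\le k$ has at most $\lceil k/2\rceil$ left items and at most $\lfloor k/2\rfloor$ right items with probability at least $2^{-k}$. Hence $O(\log(n+1))$ splits serve all sets, and it suffices to treat one split.

Let $\mathcal A$ consist of the left sets of size at most $\lceil k/2\rceil$, and $\mathcal B$ of the right sets of size at most $\lfloor k/2\rfloor$. Put $i(A):=b-W(A)$ and $j(B):=W(B)$. A heavy slack takes the form

$$a(A)+h(B)+F(i(A)-j(B))\tag{2}$$

on the pairs with $i(A)\ge j(B)$. With $L:=t+1$ define

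$$\mathcal A_x:=\{A\mid\lfloor i(A)/L\rfloor=x\},\qquad \mathcal B_y:=\{B\mid\lfloor j(B)/L\rfloor=y\}.$$

Feasible pairs lie in blocks $\mathcal A_x\times\mathcal B_y$ with $x\ge y$. If $x\ge y+2$, all pairs are feasible and $F$ takes the value $F(t)$. Example 2.1 handles all these blocks together with $O(n^{\lceil k/2\rceil}\log(n+1))$ generators.

Consider a block with $x-y\in\{0,1\}$. One option is to use a generator for each pair. Alternatively, extend $F$ linearly to negative arguments, so steeply that $F$ stays convex and (2) is nonnegative on the whole block. Let $\bar a(i)$ be the least $a(A)$ with $i(A)=i$, or a very large number if there is no such $A$. Define $\bar h(j)$ in the same way. Then (2) is the sum of a nonnegative function of $A$, a nonnegative function of $B$, and $\bar a(i)+\bar h(j)+F(i-j)$. Proposition 2.3 applies to this last function.

The block therefore needs $|\mathcal A_x|+|\mathcal B_y|$ generators plus a constant times

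$$\min\{|\mathcal A_x||\mathcal B_y|,\,L^{1+\varepsilon}\}\le\sqrt{|\mathcal A_x||\mathcal B_y|L^{1+\varepsilon}}.$$

By the Cauchy–Schwarz inequality, the square roots add up to at most $2\sqrt{|\mathcal A||\mathcal B|L^{1+\varepsilon}}=O(M^{1+\varepsilon})$. ∎

For a single weight class we can do better.

**Proposition 2.5.** Fix $u$ and $\varepsilon>0$.

(i) The heavy slacks of $P^2$ are generated by $O(|N|^{1+\varepsilon})$ functions.

(ii) The heavy slacks of $P^u$ are generated by $O(|N|^2)$ functions.

**Proof.** (i) In the preceding proof with $k=2$ we have $j(B)\le b/2\le i(A)$. So at most three blocks with $x-y\in\{0,1\}$ are nonempty.

(ii) A set of heavy items is feasible if and only if it has at most $u$ elements. With $d_i:=\lfloor b/u\rfloor-W(i)\ge0$ we have

$$\delta(S)=\big(b-|S|\lfloor b/u\rfloor\big)+d(S),$$

and the first summand is nonnegative. Thus $F(\delta(S))$ is determined by $|S|$ and $\min\{t,d(S)\}$.

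Scan the heavy items in order and record these two numbers. This gives an acyclic network with $O(|N|^2)$ arcs whose source–sink paths correspond to the feasible sets. A heavy slack is a path length in this network, with $c_0+F$ charged to the last arc. Using shortest path potentials, write it as its minimum plus a sum of nonnegative reduced arc lengths. The arc indicators and the constant 1 are then generators. ∎

## 3 Valid Inequalities that Force a Large Description

At a vertex of $P^=$ with heavy set $S$, exactly $\delta=\delta(S)$ unit items are packed. For $0\le\theta\le t$ we therefore have

$$\sum_{j=\theta}^t z_j\ge(\delta-\theta+1)^+.\tag{3}$$

Equality holds if the first $\delta$ unit items are packed. We call this the *standard vertex* of $S$. The following example shows how (3) is used.

**Example 3.1.** Let $q\ge2$, let $\Lambda$ be large, and put $b=5\Lambda$ and $t=q^2-1$. Take $q^2$ items of weights $3\Lambda+aq^2-\alpha q$ and $q^2$ items of weights $2\Lambda-aq^2-\beta$, where $a,\alpha,\beta\in[q]$. This is a polytope $P^{1,2}$. The heavy sets on $P^=$ are the $q^3$ pairs with one item of each kind and a common label $a$. They have $\delta=\alpha q+\beta$.

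Let $E\subseteq[q]$. Since $\delta$ is a sum of contributions of the two items, we can give the items with label outside $E$ coefficients that add up to $\theta-1-\delta$. Adding the left side of (3) gives a valid inequality for $P^=$, whose slack at the standard vertices is

$$(\delta-\theta+1)^+\ \text{ if }a\in E,\qquad(\theta-1-\delta)^+\ \text{ if }a\notin E.$$

Mark the $q^32^{q-1}$ entries with $a\in E$ and $\delta=\theta$. Suppose a rectangle has marked entries in $j$ columns. These columns have different labels, for otherwise a row marked at the larger $\delta$ would vanish at the smaller one. For a row $(E,\theta)$ of the rectangle, each of the $j$ labels belongs to $E$ if and only if its column has $\delta\ge\theta$. The rectangle thus has at most $j2^{q-j}\le2^{q-1}$ marked entries. By (Y2), $\operatorname{xc}(P)\ge q^3$, although $|N|<3q^2$.

For general $k$ we replace the common label by a system of linear equations.

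**The equations.** Fix $k\ge2$ and integers $s\ge1$ and $\rho,\gamma\ge0$. Put $r:=ks$ and assume one of

$$\text{(A)}\quad 2\rho+\gamma=r,\qquad\qquad\text{(B)}\quad s=1,\ \ \gamma=0,\ \ k=2\rho+1.$$

Divide the $r$ coordinates into $k$ blocks of size $s$. Subscripts on matrices and vectors with $r$ columns select blocks. Choose matrices $H$ and $G$ with positive integer entries, of sizes $\rho\times r$ and $\gamma\times r$, with two properties.

**(G1)** Any $\rho$ columns of $H$ are linearly independent, and so are any $\rho+\gamma$ columns of $\binom HG$.

**(G2)** If $I,J$ partition the blocks and $s|I|,s|J|>\rho$, then the following matrix is nonsingular:

$$\begin{pmatrix}H_I&0\\0&H_J\\G_I&G_J\end{pmatrix}.$$

In case (B) there is no such partition. In case (A) the matrix is square. Viewed as indeterminates, its nonzero entries are distinct and contain a transversal. So the conditions only ask that finitely many nonzero polynomials do not vanish, and $H$ and $G$ exist. Let $\kappa$ be a positive integer that bounds their row sums.

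Fix $\ell\ge r$ and put

$$m:=\ell^2,\qquad D:=k(r\ell+r+2)+1,\qquad\tau:=3Dr+4r\ell.$$

Let $p$ be a prime that is large compared with all these data. Then (G1) and (G2) also hold over $\mathbb F:=\mathbb F_p$. Define the spaces of row vectors

$$C:=\{w\in\mathbb F^r\mid wH^T=0\},\qquad C_0:=\{w\in C\mid wG^T=0\}.$$

The *support* of $w$ is the set of its nonzero blocks.

**Lemma 3.2.** Let $0\ne w\in C_0$.

(i) The blocks outside the support of $w$ contain at most $\rho$ coordinates. In particular, every nonzero vector of $C$ has a support that meets the support of $w$.

(ii) If $I$ is a nonempty proper subset of the support, then the vector that equals $w$ on $I$ and zero elsewhere is not in $C$.

**Proof.** (i) By (G1), $w$ has at most $r-\rho-\gamma-1\le\rho$ zero entries, and every nonzero vector of $C$ has more than $\rho$ nonzero entries.

(ii) Otherwise the parts of $w$ on $I$ and on its complement $J$ are both nonzero vectors of $C$. Then $s|I|,s|J|>\rho$ by (G1), and (G2) gives $w=0$. ∎

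**The knapsack.** At least $p^{(r-\rho)m}$ matrices $Y\in[p]^{m\times r}$ satisfy $YH^T\equiv0\pmod p$. On these, the integer matrix $YH^T$ takes at most $\kappa^{\rho m}$ values. Let $R$ be the most frequent value and put

$$\Omega:=\{Y\in[p]^{m\times r}\mid YH^T=R\},\qquad\text{so that}\quad|\Omega|\ge\kappa^{-\rho m}p^{(r-\rho)m}.\tag{4}$$

Call a positive rational vector $\mu=(\mu_1,\dots,\mu_k)$ *admissible* if its entries add up to 1 and no other nonnegative integer combination of them equals 1. Locally this excludes finitely many hyperplanes, so the admissible vectors are dense in the simplex. Fix one, with common denominator $d$.

Put $Q:=\kappa p$. The heavy items are the pairs $(i,y)$ with $1\le i\le k$ and $y\in[p]^{m\times s}$. Let $\omega(i,y)$ be the number whose $\gamma m$ lowest digits in base $Q$ are the entries of $yG_i^T$, and whose next $\rho m$ digits are the entries of $yH_i^T$. Let $b_0$ have $\gamma m$ lowest digits equal to $Q-1$, followed by the entries of $R$. For any multiple $\Lambda$ of $d$ exceeding $d(d+1)Q^{(\rho+\gamma)m}$, set

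$$W(i,y):=\mu_i\Lambda+\omega(i,y),\qquad b:=\Lambda+b_0,\qquad t:=Q^{\gamma m}-1.$$

Let us identify the heavy sets on $P^=$, that is, those with $0\le\delta\le t$. If the numbers $\mu_i$ of the items in a set add up to more than 1, the set is infeasible. If they add up to less than 1, then $\delta>t$. By admissibility, every remaining set has exactly one item $(i,Y_i)$ for each $i$, and we identify it with the matrix $Y=(Y_1|\cdots|Y_k)$.

There are no carries in $\sum_i\omega(i,Y_i)$. Hence $0\le\delta(Y)\le t$ holds precisely for $Y\in\Omega$. In that case $t-\delta(Y)$ is the number with digits $YG^T$. This has two consequences.

**(K1)** If $Y,Y'\in\Omega$ and $\delta(Y)=\delta(Y')$, then the rows of $Y-Y'$, reduced modulo $p$, lie in $C_0$.

**(K2)** For every nonzero $w\in C_0$ there are real functions $\lambda_{w,i}$ such that $\delta(Y)=\sum_{i\in\operatorname{supp}w}\lambda_{w,i}(Y_i)$ on $\Omega$.

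For (K2), note that the columns of $H$ outside the support are independent over the reals, by Lemma 3.2 (i) and (G1). So $YH^T=R$ expresses those blocks of $Y$ as affine functions of the others. Since $\delta$ is affine in $Y$, the claim follows.

**The inequalities.** We first choose the patterns on which they will be tight.

**Lemma 3.3.** There are pairwise disjoint sets $S_w\subseteq\mathbb F^D$ of column vectors, one for each nonzero $w\in C_0$, such that

(i) any $k$ or fewer vectors in their union are linearly independent;

(ii) for every $w$ and every matrix $U$ with $D$ rows and at most $r\ell$ columns, some $a\in S_w$ satisfies $U^Ta=0$.

**Proof.** Draw $p^{r\ell+1}$ independent uniform vectors for each $w$. There are at most $p^{k(r\ell+r+2)}=p^{D-1}$ nontrivial linear combinations of at most $k$ draws. Each vanishes with probability $p^{-D}$. So (i) and disjointness hold with probability at least $1-1/p$. Condition (ii) fails with probability at most

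$$p^{r+Dr\ell}(1-p^{-r\ell})^{p^{r\ell+1}}\le p^{r+Dr\ell}e^{-p},$$

which tends to zero as $p$ grows. ∎

Let $\mathcal T$ be the set of the $D\times r$ matrices $aw$ with $0\ne w\in C_0$ and $a\in S_w$. For $X\in\mathbb F^{D\times m}$ and $0\le\theta\le t$ define

$$f(i,y):=\begin{cases}0&\text{if }Xy=0,\\[2pt] \dfrac{\theta-1}{|\operatorname{supp}w|}-\lambda_{w,i}(y)&\text{if }Xy=aw_i\ne0\text{ with }0\ne w\in C_0,\ a\in S_w,\\[6pt] \Gamma&\text{otherwise.}\end{cases}$$

Products with $X$ are taken over $\mathbb F$, and $\Gamma$ is a sufficiently large number. In the second case the pair $(a,w)$ is unique by Lemma 3.3 (i). We call it the *label* of the item.

**Proposition 3.4.** The inequality

$$\sum_{(i,y)}f(i,y)\,x_{(i,y)}+\sum_{j=\theta}^tz_j\ge0\tag{5}$$

is valid for $P^=$. Its slack at the standard vertex of $Y\in\Omega$ is

$$(\delta(Y)-\theta+1)^+\ \text{ if }XY=0,\qquad(\theta-1-\delta(Y))^+\ \text{ if }XY\in\mathcal T.$$

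**Proof.** Consider a vertex with heavy set $Y$. If one of its items has coefficient $\Gamma$, then (5) holds. Otherwise we claim that $XY=0$ or $XY\in\mathcal T$.

Suppose the label $(a,w)$ occurs, and let $I\subseteq\operatorname{supp}w$ be the set of blocks that carry it. At most $k$ labels occur. By Lemma 3.3 (i), some row vector $\zeta$ has $\zeta a=1$ and annihilates the vectors $a'$ of all other labels that occur. Then $\zeta XY$ equals $w$ on $I$ and zero elsewhere. It is a combination of rows of $Y$, so it lies in $C$. Lemma 3.2 (ii) gives $I=\operatorname{supp}w$. Two different labels would now have disjoint supports, contrary to Lemma 3.2 (i). Thus $XY=aw$, which proves the claim.

The heavy items contribute 0 if $XY=0$. By (K2) they contribute $\theta-1-\delta(Y)$ if $XY\in\mathcal T$. All assertions now follow from (3). ∎

The main step is to show that a set which a random $X$ maps to zero many times is almost certainly mapped into $\mathcal T$ as well. For a subspace $V\subseteq\mathbb F^r$, let $V^m$ be the space of $m\times r$ matrices with rows in $V$.

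**Lemma 3.5.** Let $\mathcal Y$ be a subset of a coset of $C_0^m$. Call $X\in\mathbb F^{D\times m}$ *bad* for $\mathcal Y$ if more than $p^{r\tau}$ matrices $Y\in\mathcal Y$ satisfy $XY=0$, while none satisfies $XY\in\mathcal T$. A uniformly random $X$ is bad with probability at most $p^{-2rm}$.

**Proof.** Call a nonempty subset $\mathcal Z$ of a coset of $V^m$ *$V$-spread* if, for every column vector $e\in\mathbb F^r$ with $Ve\ne\{0\}$, the map $Y\mapsto Ye$ takes each value on at most $p^{-\tau}|\mathcal Z|$ members. Fix an ordering of all subsets of $\mathcal Y$ and a nontrivial additive character $\chi$ of $\mathbb F$. Let $\langle\cdot,\cdot\rangle$ be the entrywise inner product of matrices.

*Step 1: a spread set.* Let $X$ be bad. Start with $V=C_0$ and $\mathcal Z=\{Y\in\mathcal Y\mid XY=0\}$. As long as $\mathcal Z$ is not $V$-spread, restrict it to a too frequent value of some $Ye$, and replace $V$ by $\{w\in V\mid we=0\}$. Each step lowers $\dim V$ and keeps more than a fraction $p^{-\tau}$ of the set. The final set thus has more than one element, so $V\ne\{0\}$. Let $\mathcal K$ be its coset of $V^m$. For all $Y\in\mathcal K$, the rows of $XY$ lie in $V$.

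*Step 2: a sequence of large Fourier coefficients.* We construct matrices $A^{(1)},\dots,A^{(\ell)}\in\mathbb F^{D\times r}$. Given the first $j-1$ of them, put

$$U^{(j)}:=(A^{(1)}|\cdots|A^{(j-1)}),\qquad\Phi_j:=\{Z\in\mathbb F^{D\times r}\mid Z\text{ has rows in }V,\ (U^{(j)})^TZ=0\}.$$

Let $\mathcal Z_j$ be the first $V$-spread subset of

$$\{Y\in\mathcal Y\cap\mathcal K\mid (U^{(j)})^TXY=0\}.$$

It exists, because $\mathcal Z$ is such a subset. For $Y\in\mathcal Z_j$ we have $XY\in\Phi_j$. By Lemma 3.3 (ii), $\Phi_j$ also contains some $Z_0\in\mathcal T$. Since $X$ is bad, $XY\ne Z_0$ on $\mathcal Z_j$, and so

$$\sum_{A\in\mathbb F^{D\times r}}\ \mathbb E_{Y\in\mathcal Z_j}\,\chi(\langle A,XY-Z_0\rangle)=0.$$

Every $A$ orthogonal to $\Phi_j$, including $A=0$, contributes 1. Hence some $A^{(j)}$ not orthogonal to $\Phi_j$ satisfies

$$\big|\mathbb E_{Y\in\mathcal Z_j}\,\chi(\langle A^{(j)},XY\rangle)\big|\ge p^{-Dr}.\tag{6}$$

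*Step 3: such a sequence is unlikely.* Now fix $V$, $\mathcal K$ and $A^{(1)},\dots,A^{(\ell)}$, with $A^{(j)}$ not orthogonal to $\Phi_j$, and let $X$ be random. Let $\mathcal E_j$ be the event that $\mathcal Z_j$ exists and (6) holds. The set $\mathcal Z_j$ and the events $\mathcal E_1,\dots,\mathcal E_{j-1}$ depend on $X$ only through $(U^{(j)})^TX$.

The space $\Phi_j$ is spanned by the matrices $aw$ with $(U^{(j)})^Ta=0$ and $w\in V$. So there is such an $a$ for which $e:=(A^{(j)})^Ta$ satisfies $Ve\ne\{0\}$. Replace $X$ by $X+a\xi$, where $\xi\in\mathbb F^m$ is a uniform row vector. This preserves the distribution of $X$ and the value of $(U^{(j)})^TX$. It adds $\xi Ye$ to $\langle A^{(j)},XY\rangle$. Expanding the square gives

$$\mathbb E_\xi\,\big|\mathbb E_{Y\in\mathcal Z_j}\chi(\langle A^{(j)},XY\rangle+\xi Ye)\big|^2\le\Pr_{Y,Y'\in\mathcal Z_j}[Ye=Y'e]\le p^{-\tau}.$$

By Markov's inequality, $\mathcal E_j$ has probability at most $p^{2Dr-\tau}$ conditional on the earlier events.

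There are at most $p^{r^2}$ choices of $V$, at most $p^{rm}$ of $\mathcal K$, and at most $p^{Dr\ell}$ of the sequence. The probability that $X$ is bad is therefore at most

$$p^{r^2+rm+(3Dr-\tau)\ell}=p^{r^2-3rm}\le p^{-2rm}.\qquad∎$$

**Theorem 3.6.** There is a constant $\beta$, depending only on $k$ and $s$, such that the following holds for every fixed $\ell\ge r$ and all sufficiently large primes $p$. The knapsack above, which has $kp^{sm}$ heavy items and $(\kappa p)^{\gamma m}-1$ unit items, satisfies

$$\operatorname{xc}(P^=)\ge p^{(r-\rho)m-\beta\ell}.$$

**Proof.** Consider the slacks of the inequalities (5), indexed by $(X,\theta)$, at the standard vertices, indexed by $Y\in\Omega$. Mark the entries with $XY=0$ and $\delta(Y)=\theta$. They equal 1 by Proposition 3.4. For each $Y$ we have $\Pr[XY=0]\ge p^{-Dr}$. So the number of marked entries per matrix $X$ is on average at least $p^{-Dr}|\Omega|$.

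Take a rectangle, and let $\mathcal Y_\theta$ be the set of its columns with $\delta(Y)=\theta$. Fix $X$. Suppose the rectangle has marked entries $((X,\theta),Y)$ and $((X,\theta'),Y')$ with $\theta'<\theta$. Then it also contains the entry $((X,\theta),Y')$, which is zero. Hence all its marked entries for this $X$ lie in a single row $(X,\theta)$. If there are any, no $Y\in\mathcal Y_\theta$ has $XY\in\mathcal T$, because that entry would be zero too. Thus $X$ accounts for at most $p^{r\tau}$ marked entries, unless it is bad for some $\mathcal Y_\theta$.

At most $p^{rm}$ of the sets $\mathcal Y_\theta$ are nonempty, and by (K1) Lemma 3.5 applies to each. So at most a fraction $p^{-rm}$ of all $X$ is bad for one of them. Each such $X$ accounts for at most $|\Omega|\le p^{rm}$ marked entries. The rectangle therefore has on average at most $p^{r\tau}+1$ marked entries per $X$, and (Y2) gives

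$$\operatorname{xc}(P^=)\ge\tfrac12\,|\Omega|\,p^{-Dr-r\tau}.$$

The theorem follows from (4), since $D$ and $\tau$ are $O(\ell)$ and we may assume $p\ge2\kappa^{\rho m}$. ∎

## 4 The Size of a Smallest Description

Let $\operatorname{xc}_k(n,t)$ be the largest extension complexity of a knapsack polytope with at most $t$ unit items and at most $n$ heavy items, no $k+1$ of which fit together.

**Theorem 4.1.** For every $k\ge1$ and $\varepsilon>0$ there is a constant $c>0$ such that, for all $n\ge1$ and $t\ge0$,

$$c\,M^{1-\varepsilon}\le\operatorname{xc}_k(n,t)\le c^{-1}M^{1+\varepsilon},\qquad\text{where }M=t+n^{\lceil k/2\rceil}+\sqrt{t\,n^k}.$$

**Proof.** The upper bound follows from Propositions 2.2 and 2.4.

The dimension gives the lower bound $n+t$. This suffices if $k=1$, if $n$ is bounded, or if $t\ge n^k$. So let $k\ge2$, let $n$ be large, and let $t<n^k$.

Choose an admissible $\mu$ with all entries greater than $1/(k+1)$. Since $W(i,y)/b\to\mu_i$ as $\Lambda\to\infty$, at most $k$ heavy items fit when $\Lambda$ is large. For fixed $s$ and $\ell$, Bertrand's postulate gives a prime $p$ with $kp^{sm}\le n$ and $n=O(p^{sm})$.

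First take $s=1$, $\gamma=0$ and $\rho=\lfloor k/2\rfloor$. Theorem 3.6 yields a constant times $n^{\lceil k/2\rceil-\beta/\ell}$.

Next let $s$ be even, and use one value of $\kappa$ for all even $\gamma\in[0,ks]$. Take the largest such $\gamma$ with $(\kappa p)^{\gamma m}\le t+1$, and put $\rho:=(ks-\gamma)/2$. Then $t=O(p^{(\gamma+2)m})$, either by maximality or because $t<n^k$. Since $r-\rho=(ks+\gamma)/2$, Theorem 3.6 yields a constant times

$$\sqrt{t\,n^k}\;p^{-m-\beta\ell}\ \ge\ \sqrt{t\,n^k}\;n^{-1/s-\beta/\ell}.$$

Choosing first $s$ and then $\ell$ large enough completes the proof. ∎

We turn to Weismantel's polytopes. A family has *exponent* $e$ if the largest extension complexity among its members with at most $\nu$ items is $\nu^{e+o(1)}$. The capacity and the weights may vary within the family.

**Theorem 4.2.**

(i) The polytopes $P^u$ have exponent 1 for $u\le2$, and exponent 2 for every fixed $u\ge3$.

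(ii) Fix $u<v$ and put $k:=\big\lceil\frac{u(v+1)}{u+1}\big\rceil$. The polytopes $P^{u,v}$ have exponent $(k+1)/2$, except that $P^{1,3}$ has exponent 2.

**Proof.** (i) The upper bounds follow from Proposition 2.2, together with Proposition 2.4 for $u=1$ and Proposition 2.5 for $u\ge2$. The dimension shows that the exponent is at least 1.

Let $u\ge3$. Take the knapsack of Section 3 with $k=3$, $s=\rho=1$, $\gamma=0$ and the smallest permitted $\Lambda$. It has $n$ heavy items, no unit items and capacity $b=O(n)$. All vertices of $P^=$ are triples, and $\operatorname{xc}(P^=)\ge n^{2-\varepsilon}$ when $\ell$ and $p$ are large.

Choose an integer $\Theta>(u+1)b$ and replace each weight $W(i)$ by $\Theta-W(i)$. Add $u-3$ items of weight $\Theta$ and $b$ unit items, and let the capacity be $u\Theta$. This is a polytope $P^u$ with $O(n)$ items. Consider the face where the capacity is exhausted and all added items are packed. The set $S$ of the remaining packed items satisfies

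$$|S|\le3,\qquad |S|\Theta-W(S)+b=3\Theta.$$

These conditions are equivalent to $|S|=3$ and $W(S)=b$. The face is thus a copy of $P^=$. Bertrand's postulate supplies such an instance for every large number of items, up to a constant factor.

(ii) Suppose a feasible set contains an item of class $u$ and $j$ further heavy items. Then $\frac1{u+1}+\frac j{v+1}<1$, so $j+1\le k$. Proposition 2.4 handles these sets, and for $v=2$ it handles all sets. For $v\ge3$ the remaining sets lie within class $v$ and are handled by Proposition 2.5 (ii). By Proposition 2.2, the exponent is at most $3/2$ for $v=2$ and at most $\max\{2,(k+1)/2\}$ for $v\ge3$.

For the lower bound, observe that

$$\frac{v(u-1)}u<\frac{uv-1}{u+1}\le k-1<\frac{u(v+1)}{u+1},$$

where the first inequality is equivalent to $u<v$. It follows that

$$\frac1{u+1}+\frac{k-1}{v+1}<1<\frac1u+\frac{k-1}v.$$

So there is an admissible $\mu$ with $\mu_1\in(\frac1{u+1},\frac1u)$ and $\mu_2,\dots,\mu_k\in(\frac1{v+1},\frac1v)$. For this $\mu$ and large $\Lambda$, the knapsack of Section 3 is a polytope $P^{u,v}$. Theorem 3.6 holds for every admissible $\mu$. The choice of parameters in the proof of Theorem 4.1, with $t=n$, shows that the exponent is at least $(k+1)/2$.

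For $v\ge3$ the exponent is also at least 2, by (i). Finally, $k=2$ holds only for the pairs $(1,2)$ and $(1,3)$, and $k\ge3$ for all others. ∎

## Conclusions

For any fixed bound on the number of heavy items in a solution, we have found the worst-case size of an exact linear description up to a subpolynomial factor. A single weight class never needs more than quadratic size, whereas two neighbouring classes $B^u$ and $B^{u+1}$ can need $|N|^{1+u/2-o(1)}$ inequalities. The lower bounds use only which slacks vanish, so the obstruction lies in the combinatorial structure of the polytope.

Our formulations use additional variables and do not list the facets in the original space. We do not know whether the factors $M^{o(1)}$ can be replaced by powers of a logarithm, or whether semidefinite formulations obey the same formula. It would also be interesting to let $k$ grow with the number of items.

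## Appendix

**Proof of Proposition 2.3.** Let $\sigma:\mathbb Z\to[0,1]$ have finite support, and put $\varphi(x):=\sum_{y<x}\sigma(y)$. For an integer $\theta$ and a real $\lambda\ge2\sigma(\mathbb Z)$ define

$$g(i,j):=\varphi(j+\theta)-\varphi(i)+\min\{\lambda,(i-j-\theta)^+\}.\tag{7}$$

This function is nonnegative. Let $\mathcal G_L$ consist of all functions (7) on $[L]\times[L]$ and their transposes.

*Step 1: reduction to $\mathcal G_L$.* For convex $F$, let $\Pi(F)$ be the polyhedron of all $(a,h)$ with $a(i)+h(j)+F(i-j)\ge0$ on $[L]\times[L]$. Minimizing a linear function over $\Pi(F)$ is dual to a transportation problem with costs $F(i-j)$. These costs have the Monge property. So whenever the transportation problem is feasible, the north-west corner rule gives an optimal solution [H63]. Neither feasibility nor this solution depends on $F$. The optimal value is therefore additive in $F$, which means that

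$$\Pi(F+F')=\Pi(F)+\Pi(F')\qquad\text{for convex }F,F'.$$

Up to an affine function, which can be absorbed into $a$ and $h$, a convex $F$ is a nonnegative combination of functions $(x-\theta)^+$. It thus suffices to treat $F=0$, for which row and column indicators are generators, and $F(x)=(x-\theta)^+$. In the latter case put

$$\varphi(x):=\max_{i\in[L]}\{-a(i)-(i-x)^+\}.$$

The increments of $\varphi$ lie in $[0,1]$, and we have $\varphi(i)\ge-a(i)$ and $\varphi(j+\theta)\le h(j)$. Let $\sigma$ be these increments on a large finite interval, and take $\lambda$ large. Then the given function is (7) plus a nonnegative function of $i$ and a nonnegative function of $j$. It remains to generate $\mathcal G_L$.

*Step 2: subdivision into boxes.* Let $L=K\eta$ and divide the grid into the boxes

$$R_{x,y}:=(x\eta+[\eta])\times(y\eta+[\eta]),\qquad x,y\in[K].$$

A *chain* consists of all boxes with the same $x+y$. The distance of two boxes in a chain is the absolute difference of their indices $x$. A function on a box is *simple* if it is a sum of nonnegative functions of $i$, of $j$ and of $i-j$. The simple functions on all boxes together have at most $4K^2\eta$ generators.

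Let $g$ be as in (7). Write $j':=j+\theta$ and $\Delta:=i-j'$. For $R=R_{x,y}$ put $\Delta_R:=(x-y)\eta-\theta$, so that $|\Delta-\Delta_R|<\eta$ on $R$. Call $R$ *near* if $|\Delta_R|\le7\eta$. A chain has at most 8 near boxes, and they are consecutive.

For a near box $R$, all values of $i$ and $j'$ lie in $J_R:=[(x-7)\eta,(x+8)\eta)$. Set

$$m_R:=\min\{\sigma(J_R),\,15\eta-\sigma(J_R)\}.$$

**Claim 1.** On a near box $R$ there is a translate $g_R$ of a member of $\mathcal G_\eta$ such that $g-g_R$ and $3m_R-g_R$ are simple.

If $m_R=\sigma(J_R)$, obtain $g_R$ from (7) by restricting $\sigma$ to $J_R$ and replacing $\lambda$ by $2m_R\le\lambda$.

Otherwise $\lambda\ge2\sigma(J_R)>15\eta$, so the minimum in (7) equals $\Delta^+$ on $R$. Let $\psi$ be the cumulative sum of $1-\sigma$ restricted to $J_R$. Then $g=\psi(i)-\psi(j')+(-\Delta)^+$ on $R$, and we take the function of transposed type

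$$g_R:=\psi(i)-\psi(j')+\min\{2m_R,(-\Delta)^+\}.$$

In both cases $g-g_R$ is a nonnegative function of $i-j$. The cumulative sums in $g_R$ lie in $[0,m_R]$ and the minimum lies in $[0,2m_R]$. So $3m_R-g_R$ is simple, and Claim 1 follows.

**Claim 2.** On a box $R'$ that is not near, $g$ is simple. If $R$ is a near box of the same chain at distance at least 15, then even $g-m_R/2$ is simple on $R'$.

Suppose first that $\Delta_{R'}>7\eta$ and $\Delta_{R'}+\eta>\lambda$. On $R'$ we then have $\Delta>\Delta_{R'}-\eta\ge\frac34(\Delta_{R'}+\eta)>\frac34\lambda$. Hence

$$g-\tfrac14\lambda=\varphi(j')+\big(\tfrac12\lambda-\varphi(i)\big)+\big(\min\{\lambda,\Delta\}-\tfrac34\lambda\big)$$

is simple. Both assertions follow, because $\lambda/4\ge\sigma(\mathbb Z)/2\ge m_R/2$.

In the other cases, either $g=\sigma([i,j'))$ throughout $R'$, or $g=(1-\sigma)([j',i))$ throughout $R'$. Then $g$ is a function of $i$ plus a function of $j$, so $g$ minus its minimum on $R'$ is simple. At distance at least 15 from $R$, the interval between $i$ and $j'$ contains $J_R$, so that minimum is at least $m_R$. This proves Claim 2.

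*Step 3: sharing generators along a chain.* Fix a positive integer $\nu$. Choose $K\ge15^\nu$ so large that $(K^{1/\nu},2K^{1/\nu}]$ contains a set $\mathcal Q$ of $48\nu$ primes and that $K^{1/\nu}\ge768\nu$. A positive integer below $K$ is divisible by fewer than $\nu$ primes of $\mathcal Q$.

Suppose $\mathcal G_\eta$ has $T(\eta)$ generators. For each generator, each chain, each $q\in\mathcal Q$ and each residue modulo $q$, form a new function. It carries a translate of the generator on every box of the chain whose index $x$ has that residue, and it vanishes elsewhere.

For a near box $R$ and $q\in\mathcal Q$, place a translate of $g_R$ on each box of its chain whose distance from $R$ is divisible by $q$. Let $\bar g_R$ be the average of these functions over $q$. It is generated by the new functions and equals $g_R$ on $R$. On any other box of the chain it is $\alpha_R$ times a translate of $g_R$, with a factor $0\le\alpha_R\le1/48$ that depends on the box. This factor is zero at distance less than 15.

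We check that $g-\sum_{R\text{ near}}\bar g_R$ is simple on every box. On a near box this is Claim 1. On any other box $R'$, let $R$ run over the at most 8 near boxes of its chain at distance at least 15. Let $m^*$ be the largest of their $m_R$, or 0 if there are none. Identifying $g_R$ with its translate, the difference equals

$$\big(g-\tfrac12m^*\big)+\sum_R\alpha_R(3m_R-g_R)+\Big(\tfrac12m^*-3\sum_R\alpha_Rm_R\Big).$$

The first two terms are simple by the claims. The last is a nonnegative constant, since $3\cdot8/48=1/2$.

Adding the transposes of the new functions takes care of the transposed members of $\mathcal G_L$. There are fewer than $2K$ chains and at most $96\nu K^{1/\nu}$ pairs of a prime and a residue. Therefore

$$T(K\eta)\le4K^2\eta+384\nu K^{1+1/\nu}\,T(\eta)\le4K^2\eta+\tfrac12K^{1+2/\nu}\,T(\eta).$$

Starting from $T(1)=1$, induction gives $T(L)\le8K\,L^{1+2/\nu}$ whenever $L$ is a power of $K$. For other $L$, restrict the generators of the next power. Taking $\nu\ge2/\varepsilon$ proves the proposition. ∎
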